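\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\cO}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\Obs}{\mathrm{Obs}}
\renewcommand{\Re}{\operatorname{Re}}

\title{\textbf{Dropping the Second Leader in Robust Stackelberg Control of Linear Stochastic KS--KdV Equations:\\ From the Exponent $1/3$ to $2/5$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the robust Stackelberg null controllability problem of Elgrou, Oukdach and Rhandi for a one-dimensional linear stochastic Kuramoto--Sivashinsky--Korteweg--de Vries (KS--KdV) equation, with bounded adapted coefficients and large penalty weights. Their strategy uses a localized leader in the drift and a second leader on the whole diffusion. Suppose instead that the leaders and the follower all miss some interval. We prove that the worst-case cost in small time $T$ is then at least $\exp(T^{-m})$ for every $m<2/5$. If the state is tracked on that interval, we also construct a noise coefficient and a target for which null control is impossible, although the target is square integrable against $\exp((T-t)^{-m})$ for every $m<2/5$. The exponent is sharp when the first leader's region contains an interval on which only the state is tracked, and the second derivative is tracked on finitely many intervals. In that geometry we bound the cost and the target weight with exponent $2/5$ for one leader and with exponent $1/3$ for two.
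\end{abstract}

\section{Introduction}

The KS--KdV equation
\[
y_t+k\,y_{xx}+y_{xxx}+\eta\,y_{xxxx}+yy_x=0,\qquad k,\eta>0,
\]
describes long waves in media that are both dissipative and dispersive. Elgrou, Oukdach and Rhandi \cite{EOR} posed a hierarchical game for its linear stochastic version. Two leaders must bring the state to rest, while a follower tracks given targets against worst-case disturbances. They proved null controllability and asked whether one leader is enough. We show that removing the second leader has an unavoidable price, and we determine its exponent.

Let $Q=(0,T)\times(0,1)$, and let $W$ be a real Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. The space of progressively measurable, square integrable, $H$-valued processes is denoted by $L^2_{\mathcal F}(0,T;H)$. We write $\|\cdot\|$ for the norm of $L^2$ in space and $\|\cdot\|_Q$ for that of $\mathcal H=L^2_{\mathcal F}(0,T;L^2(0,1))$. The sets $\cO,\mathcal D,\cO_d^0,\cO_d^1,\cO_d^2\subset(0,1)$ are open, and $\chi_i=\chi_{\cO_d^i}$.

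With $A=\eta\partial_x^4+\partial_x^3+k\partial_x^2$, the state equation is
\begin{equation}\label{state}
\begin{cases}
dy+Ay\,dt=(ay+f+v\chi_{\mathcal D}+\psi_1)\,dt+(by+g+\psi_2)\,dW&\text{in }Q,\\
y=y_x=0\ \text{ at }x=0,1,\qquad y(0)=y_0\in L^2(0,1).
\end{cases}
\end{equation}
Given the leaders $f,g\in\mathcal H$ and the targets $y_d^i\in\mathcal H$, the follower $v$ minimizes, and the disturbances $\psi_1,\psi_2$ maximize,
\[
\mathcal J_r=\frac12\sum_{i=0}^2\|\chi_i(\partial_x^iy-y_d^i)\|_Q^2+\frac\beta2\|v\|_Q^2-\frac{\delta_1}2\|\psi_1\|_Q^2-\frac{\delta_2}2\|\psi_2\|_Q^2 .
\]
We call $(f,g)$ a \emph{null control} if the state at the saddle point satisfies $y(T)=0$ a.s. It uses \emph{two leaders} if $f$ vanishes outside $\cO$, and \emph{one leader} if moreover $g=0$.

We fix arbitrary $T_0,\Lambda>0$ and assume throughout that $a,b$ are progressively measurable and that
\begin{equation}\label{standing}
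0<T\le T_0,\qquad |a|,|b|\le\Lambda,\qquad \beta,\delta_1,\delta_2\ge\delta_* .
\end{equation}
Here $\delta_*\ge1/\eta$ is large, depending only on $k,\eta,T_0,\Lambda$ and the sets. Constants may depend on these data and on the weights $\beta,\delta_1,\delta_2$, but not on $T,a,b$. We use two geometric conditions:
\begin{itemize}
\item[(H1)] $I\subset(0,1)\setminus\cO$ is a nonempty open interval, and either $I\cap\mathcal D=\emptyset$ or $\beta\ne\delta_1$.
\item[(H2)] $\cO\cap\cO_d^0$ contains a nonempty open interval $\omega_1$ disjoint from $\cO_d^1\cup\cO_d^2$, and $\cO_d^2$ has finitely many components.
\end{itemize}
The first half of (H2) is the geometric condition of \cite{EOR}, in the form used in the proof of Lemma 4.1 there. The second half is an additional restriction.

Our main result covers all null controls that vanish on $I$, in particular those with one leader.

\begin{thm}[Lower bounds]\label{lower}
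Assume \eqref{standing} and {\rm(H1)}, and let $a=0$.
\begin{itemize}
\item[\rm(i)] Let $0<m<2/5$ and let the targets be zero. For every sufficiently small $T$ there are a coefficient $b$ and a state $y_0$ with $\|y_0\|=1$ such that every null control vanishing on $I$ satisfies
\[
\|(f,g)\|_Q\ge\exp(T^{-m}).
\]
\item[\rm(ii)] Suppose that $I\subset\cO_d^0$. For every $T$ there are a coefficient $b$ and targets $(y_d^0,0,0)$ with
\[
\big\|\exp\big((T-t)^{-m}\big)\,y_d^0\big\|_Q<\infty\qquad\text{for all }0<m<2/5,
\]
such that no initial state has a null control vanishing on $I$.
\end{itemize}
\end{thm}

The next result shows that $2/5$ cannot be increased, and that the obstruction is due to the missing leader.

\begin{thm}[Matching upper bounds]\label{upper}
Assume \eqref{standing} and {\rm(H2)}, and put $m_1=2/5$, $m_2=1/3$. There is $C>0$ with the following property. Let $n\in\{1,2\}$ and $\rho_n(t)=\exp(C(T-t)^{-m_n})$. Whenever the right-hand side below is finite, there is a null control with $n$ leaders such that
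\[
\|(f,g)\|_Q\le\rho_n(0)\|y_0\|+C\sum_{i=0}^2\|\rho_n\chi_iy_d^i\|_Q .
\]
\end{thm}

Under (H2), the target of Theorem \ref{lower}(ii) can thus be handled by two leaders but not by one. For zero targets, let $K_n(T)$ be the least norm of a null control with $n$ leaders, maximized over $\|y_0\|\le1$ and over all $a,b$ allowed by \eqref{standing}.

\begin{cor}[Worst-case costs]\label{cost}
Assume \eqref{standing}, {\rm(H1)} and {\rm(H2)}. As $T\to0$,
\[
\log K_1(T)=T^{-2/5+o(1)},\qquad c\,T^{-1/3}\le\log K_2(T)\le C\,T^{-1/3}.
\]
\end{cor}

Hierarchical control goes back to Lions \cite{Lions}. Deterministic robust versions are treated in \cite{HT} for the heat equation and in \cite{BM} for the KS equation. The closest work is \cite[Theorem 1.1]{EOR}, which uses two leaders and a target weight of order $\exp(C/(T-t))$, and contains no lower bound. The exponent $1/3$ is the usual one for deterministic equations of order four; see \cite{Lissy}.

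For a single stochastic parabolic equation, an extra control in the diffusion is used in \cite{TZ}, and in \cite{GCL} for the KS equation. For heat equations it can be omitted if the noise coefficient is independent of $x$ \cite{Lu} or, on the torus, analytic in $x$ \cite{LW}. Huang and Liu \cite{HL} showed that it cannot be omitted for some smooth coefficients. In the present game the situation is different: by Theorem \ref{upper}, the loss is only quantitative.

\begin{rmk}
Informally, $2/5$ arises as follows. The adjoint system couples a backward and a forward equation, and $\psi_2$ forces them to receive essentially proportional noise. Wave packets of frequency $\lambda$ and width $\lambda^{-1/2}$ can stay under the profile $e^{-\lambda x^2}$ in both equations, but only for a time $\lambda^{-7/2}$. We let the noise create packets with amplitude growing like $\exp(\lambda^{7/2}t)$, and choose $b$ so that new packets erase old ones. The solution remains invisible outside $I$ as long as $\lambda^{7/2}T\ll\lambda$, that is, $\lambda\ll T^{-2/5}$.
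\end{rmk}

\begin{rmk}
Several tools are borrowed. Hiding truncation errors in a lower-order coefficient is the principle of Meshkov's example \cite{Mesh}, applied to observability in \cite{DZZ}. The frequency splitting in Lemma \ref{symbol} is modelled on Faddeev's Green functions \cite{Fad}. Lemma \ref{ode} uses Calder\'on's reduction to a first-order system \cite{Cal}. The local estimate of $q$ by $p$ follows \cite{EOR}, and the final iteration is of the type in \cite{Miller}.
\end{rmk}

The following questions are not settled here:
\begin{itemize}
\item Does $\log K_1(T)\ge cT^{-2/5}$ hold, without the $o(1)$?
\item Our coefficient $b$ is random and depends on $T$. Can it be taken deterministic?
\end{itemize}

Section \ref{sec2} recalls the optimality system. Section \ref{sec3} contains the construction behind the lower bounds, and Section \ref{sec4} the estimates behind the upper bounds. The results above are deduced in Section \ref{sec5}.

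\section{The Optimality System: Well-Posedness and Duality}\label{sec2}

Set
\[
A^*=\eta\partial_x^4-\partial_x^3+k\partial_x^2,\qquad Mu=\sum_{i=0}^2(-\partial_x)^i(\chi_i\partial_x^iu),\qquad B=\frac{\chi_{\mathcal D}}\beta-\frac1{\delta_1}.
\]
Equations are understood in $H^{-2}(0,1)$, with $y,z,p,q\in L^2_{\mathcal F}(0,T;H^2_0(0,1))$ and $Z,P\in\mathcal H$. For large $\delta_*$, the energy estimate for \eqref{state} makes $\mathcal J_r$ strictly convex in $v$ and strictly concave in $(\psi_1,\psi_2)$. Its saddle point is therefore its critical point. As computed in \cite[Section 2]{EOR}, this is $(\psi_1,\psi_2,v)=(z/\delta_1,Z/\delta_2,-z\chi_{\mathcal D}/\beta)$, where
\begin{equation}\label{opt}
\begin{cases}
dy=(-Ay+ay-Bz+f)\,dt+(by+Z/\delta_2+g)\,dW,& y(0)=y_0,\\
dz=\big(A^*z-az-bZ-My+\sum_i(-\partial_x)^i(\chi_iy_d^i)\big)dt+Z\,dW,& z(T)=0.
\end{cases}
\end{equation}
By the standard energy estimates, the second equation defines a Lipschitz map $y\mapsto(z,Z)$, and the first defines a map $(z,Z)\mapsto y$ with Lipschitz constant $O(1/\delta_*)$. Hence \eqref{opt} has a unique solution, and
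\begin{equation}\label{wp}
\|(y,z,Z)\|_Q\le C\Big(\|y_0\|+\|(f,g)\|_Q+\sum_i\|\chi_iy_d^i\|_Q\Big).
\end{equation}

We need the adjoint system with residuals $R_1,R_2,R_3\in\mathcal H$:
\begin{equation}\label{adj}
\begin{cases}
dp=(A^*p-ap-bP+Mq+R_1)\,dt+P\,dW,\\
dq=(-Aq+aq+Bp+R_2)\,dt+(bq-P/\delta_2+R_3)\,dW.
\end{cases}
\end{equation}
If $q(0)=0$, It\^o's formula for $\langle y,p\rangle+\langle z,q\rangle$ gives
\begin{equation}\label{dual}
\E\langle y(T),p(T)\rangle=\langle y_0,p(0)\rangle+\E\iint_Q\Big(fp+gP+\sum_i\chi_iy_d^i\partial_x^iq+yR_1+zR_2+ZR_3\Big).
\end{equation}
An \emph{exact adjoint solution} is a solution of \eqref{adj} with zero residuals and $q(0)=0$. By the same contraction, there is exactly one for each $p(T)\in L^2_{\mathcal F_T}(\Omega;L^2(0,1))$. The same estimates on $[0,t]$ give
\begin{equation}\label{N}
N(t)^2:=\|p(0)\|^2+\E\int_0^t\big(\|p\|_{H^2}^2+\|q\|_{H^2}^2+\|P\|^2\big)ds\le C\,\E\|p(t)\|^2 .
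\end{equation}

\section{Approximate Solutions of the Coupled Adjoint System}\label{sec3}

In this section (H1) holds and $a=0$. Boundaries of open sets are nowhere dense, so we may shrink $I$ until $\chi_0,\chi_1,\chi_2,B$ are constant on it. Then $B\ne0$ on $I$. We translate $x$ so that $I=(-5d_0,5d_0)$, with $d_0\le1/10$. Using the constant values of the coefficients on $I$, set
\[
L=L(\partial_x)=\begin{pmatrix}A^*&M\\B&-A\end{pmatrix},\qquad \ell(p,q)=q+p/\delta_2 .
\]
Fix $0<\varepsilon<1/10$. The parameter $\lambda$ is large, and constants may depend on $\varepsilon$ but not on $\lambda$. Put
\[
t_*=\lambda^{-7/2-\varepsilon},\qquad\kappa=\lambda^{7/2+2\varepsilon},\qquad\tau=\lambda^{-5/2-3\varepsilon},\qquad\Xi=\lambda^{1/2+\varepsilon},
\]
so that $\kappa t_*=\lambda^\varepsilon$, $\kappa\tau=\lambda^{1-\varepsilon}$ and $t_*\lambda^3\Xi=1$. Finally, let
\[
G(x)=e^{-\lambda x^2},\qquad\|u\|_*=\|u/G\|_{H^4(\mathbb R)},
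\]
and fix $\varsigma\in C_c^\infty(-2d_0,2d_0)$ with $0\le\varsigma\le1$ and $\varsigma=1$ on $[-d_0,d_0]$.

\subsection{Deterministic Responses}

The matrix $r^{-4}L(r)$ is holomorphic at $r=\infty$, where it equals $\left(\begin{smallmatrix}\eta&\chi_2\\0&-\eta\end{smallmatrix}\right)$. So for large $|r|$, $L(r)$ has eigenvalues $\mp\eta r^4+O(|r|^3)$, with eigenvectors $\mathbf v_\pm(r)$ holomorphic at infinity. Their limits are nonzero multiples of $(-\chi_2/(2\eta),1)$ and $(1,0)$, respectively. Since $\delta_2\ge1/\eta$, we may normalize them by $\ell\mathbf v_\pm=1$.

Take a smooth partition of unity $\pi_-+\pi_0+\pi_+=1$ on $\mathbb R$, with $\pi_0$ supported in $[-2,2]$ and $\pi_\pm$ in $\pm[1,\infty)$. For real $\sigma,\xi$ with $|\sigma|\le\lambda$, put $r=\sigma+\ii\xi$ and evaluate these three functions at $t_*\Re r^4$. We use two kinds of symbols:
\begin{equation}\label{V}
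V=\pi_0\,(0,1)+\pi_+\mathbf v_+(r)+\pi_-\mathbf v_-(r)\qquad\text{or}\qquad V=\pi_0\mathbf v\quad(\mathbf v\in\mathbb R^2\text{ fixed}).
\end{equation}
The first kind satisfies $\ell V=1$.

\begin{lm}\label{symbol}
Let $S_\sigma(t,\xi)=e^{tL(r)}V$. For $0\le t\le t_*$ and $n\ge0$,
\[
|\partial_\xi^nS_\sigma|\le C_n\Xi^{-n}\ \text{ if }|\xi|\le3\lambda,\qquad
|\partial_\xi^nS_\sigma|\le C_n|\xi|^{-n}e^{-ct\xi^4}\ \text{ if }|\xi|\ge3\lambda .
\]
\end{lm}

\begin{proof}
Let $|\xi|\le3\lambda$. On the complex disc $|r'-r|\le\Xi$ we have $t_*|r'^4-r^4|+t_*|r'|^3\le C$. On the support of $\pi_0$, diagonalization then shows that $e^{tL(r')}$ is bounded on this disc; for bounded $r'$ this is trivial. On the support of $\pi_\pm$ we have $\pm\Re r^4>0$ and $|r|\ge t_*^{-1/4}\ge2\Xi$, so $e^{tL(r')}\mathbf v_\pm(r')$ is bounded on the disc. The first bound follows from Cauchy's inequalities and from $|\partial_\xi^n(t_*\Re r^4)|\le C\Xi^{-n}$ for $n\ge1$.

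If $|\xi|\ge3\lambda$, then $\Re r^4\ge\frac7{25}|r|^4$ and $\pi_+=1$. Apply Cauchy's inequalities on a disc of radius $c|\xi|$.
\end{proof}

A \emph{response} is a real triple $(\mathsf p,\mathsf q,\mathsf E)\in C([0,\infty);H^4)\cap C^1([0,\infty);L^2)$, supported in $[0,t_*]\times[-4d_0,4d_0]$, such that
\begin{equation}\label{resp}
\partial_t(\mathsf p,\mathsf q)=L(\mathsf p,\mathsf q)+(\mathsf E,0).
\end{equation}
Its \emph{initial value} is $(\mathsf p,\mathsf q)(0)$. It has \emph{size} $\varrho$ if, for all $t\ge0$ and all $n$,
\begin{equation}\label{size}
\|(\mathsf p,\mathsf q)(t)\|_*+\|\partial_t(\mathsf p,\mathsf q,\mathsf E)(t)\|\le\lambda^{n_0}\varrho,\qquad\|\mathsf E(t)\|_*\le C_n\lambda^{-n}e^{\kappa t}\varrho .
\end{equation}

\begin{lm}\label{responses}
There are $n_0\ge2$ and constants $C_n$ such that the following holds for large $\lambda$.
\begin{itemize}
\item[\rm(a)] Every real $\Gamma\in H^4$ supported in $[-3d_0,3d_0]$ has a response $\cR[\Gamma]$ of size $\|\Gamma\|_*$, linear in $\Gamma$, with $\ell(\mathsf p,\mathsf q)(0)=\Gamma$.
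\item[\rm(b)] There are responses $\cR_0,\cR_1,\cR_2$ of size $1$, with initial values $(J_1,0)$, $(J_1,-J_1/\delta_2)$, $(J_2,-J_2/\delta_2)$, where
\[
J_1^2+J_2^2\ge G^2/4\ \text{ on }[-2d_0,2d_0],\qquad\|J_1\|,\|J_2\|\ge c\lambda^{-1/4}.
\]
\end{itemize}
\end{lm}

\begin{proof}
In the first two steps $\Gamma$ may be complex and $V$ is of either kind.

\smallskip\noindent\textbf{Step 1. Localization in space.}
Let $x_i=i\lambda^{-1/2}$, $i\in\mathbb Z$. Take a partition of unity $\vartheta_i=\vartheta(\sqrt\lambda(x-x_i))$ with $\vartheta\in C_c^\infty(-1,1)$. Define $\widetilde\vartheta_i$ in the same way from a function in $C_c^\infty(-3,3)$ equal to $1$ on $[-2,2]$. Put
\[
\sigma_i=-2\lambda x_i,\qquad G_i(x)=e^{-\lambda x_i^2+\sigma_i(x-x_i)}=G(x)e^{\lambda(x-x_i)^2}.
\]
Writing $S_\sigma(t,D)$ for the Fourier multiplier, define for $0\le t\le t_*$
\[
U=(p^0,q^0)=\sum_i\widetilde\vartheta_iG_i\,S_{\sigma_i}(t,D)\big(G_i^{-1}\vartheta_i\Gamma\big).
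\]
There are $O(\sqrt\lambda)$ nonzero terms, and $|\sigma_i|\le\lambda$ in each. The $j$th derivatives of $\widetilde\vartheta_iG_i/G$ and $\vartheta_iG/G_i$ are $O(\lambda^{j/2})$. Lemma \ref{symbol} and Plancherel's theorem therefore give $\|U(t)\|_*\le\lambda^C\|\Gamma\|_*$. For $t\ge t_*/2$, the factor $e^{-ct\xi^4}$ gives a bound of this form for each derivative of $U$ in $(t,x)$.

Call a smooth function \emph{negligible} if each of its derivatives in $(t,x)$ is $O(\lambda^{-n}G\|\Gamma\|_*)$ for every $n$. We claim that
\[
(e_1,e_2):=(\partial_t-L)U=-\sum_i[L,\widetilde\vartheta_i]\,G_i\,S_{\sigma_i}(t,D)\big(G_i^{-1}\vartheta_i\Gamma\big)
\]
is negligible. Indeed, the coefficients of the commutator are supported at distance at least $\lambda^{-1/2}$ from the support of $\vartheta_i$. At such distances, $n$ integrations by parts in $\xi$ bound the kernel of $\partial_t^j\partial_x^lS_\sigma(t,D)$ by
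\[
C\lambda^{4j+l+1}(\sqrt\lambda/\Xi)^n=C\lambda^{4j+l+1-n\varepsilon}\qquad(n>4j+l+1).
\]

\smallskip\noindent\textbf{Step 2. Moving all errors to the first equation.}
Let $\zeta(t)=\zeta_0(t/t_*)$, where $\zeta_0$ is smooth, equals $1$ on $[0,2/3]$ and vanishes on $[1,\infty)$. Since $B\neq0$, we can set
\[
\mathsf q=\zeta\,\big(q^0-t\,e_2(0)\big),\qquad\mathsf p=B^{-1}(\partial_t+A)\mathsf q,\qquad\mathsf E=(\partial_t-A^*)\mathsf p-M\mathsf q .
\]
Then \eqref{resp} holds. For $t\le2t_*/3$,
\[
\mathsf p=p^0+B^{-1}\big(e_2(t)-e_2(0)-tAe_2(0)\big).
\]
Hence the initial value is $U(0)$, and $\mathsf E$ is negligible on this time interval. For $t\ge t_*/2$, each derivative of the triple has $\|\cdot\|_*$-norm at most a power of $\lambda$ times $\|\Gamma\|_*$, while $e^{\kappa t}\ge\exp(\lambda^\varepsilon/2)$. This proves \eqref{size} with $\varrho=\|\Gamma\|_*$.

For the first symbol in \eqref{V}, $\ell U(0)=\sum_i\widetilde\vartheta_i\vartheta_i\Gamma=\Gamma$. Taking real parts proves (a).

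\smallskip\noindent\textbf{Step 3. A profile that both equations tolerate.}
Let $\nu_0=\tan(\pi/8)$, so that $\Re(1+\ii\nu_0)^4=0$. Take $V=\pi_0\mathbf v$ and
\[
\Gamma=\varsigma_1(x)\,e^{-\lambda(1+\ii\nu_0)x^2},
\]
where $\varsigma_1\in C_c^\infty(-3d_0,3d_0)$ equals $1$ on $[-2d_0,2d_0]$. Then $\|\Gamma\|_*\le C\lambda^4$, and $U(0)=J\mathbf v$ with a scalar function $J$ independent of $\mathbf v$. We have
\[
G_i^{-1}\vartheta_i\Gamma=e^{\ii\nu_0\sigma_ix}\phi_i\big(\sqrt\lambda(x-x_i)\big),
\]
where $\phi_i$ is supported in $[-1,1]$ and has derivatives bounded uniformly in $i,\lambda$. The Fourier transform of this function has $L^1$-norm $O(\lambda^{-n})$, for every $n$, outside the interval $|\xi-\nu_0\sigma_i|\le c\,\Xi$. On that interval $\pi_0=1$ if $c$ is small, because $\Re r^4$ vanishes at its center. Thus $|J-\Gamma|\le G/\lambda$.

Write $J=J_1+\ii J_2$. The stated bounds on $J_1,J_2$ follow from the formula for $\Gamma$. Choosing $\mathbf v=(1,0)$ and $\mathbf v=(1,-1/\delta_2)$, taking real and imaginary parts, and enlarging $n_0$, we obtain (b).
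\end{proof}

\subsection{Stochastic Superposition}

\begin{prop}\label{quasi}
Let $\iota\in\{0,1\}$ and $c_0=d_0^2/2$. Let $\lambda$ be large, depending on $\varepsilon$, and suppose that $t_0:=T-\tau\ge0$. There are a coefficient $b$ with $|b|\le1/\lambda$ and a solution $(p,P,q)$ of \eqref{adj} on $[t_0,T]$, all supported in $I$, such that $(p,q)(t_0)=(\iota J_1,0)$ and
\[
\|(R_1,R_2,R_3)\|_Q\le e^{-c_0\lambda},\qquad\E\int_{t_0}^{t_0+\tau/2}\|q\|^2dt\ge\lambda^{-C}.
\]
Here the residuals are extended by zero to $t<t_0$.
\end{prop}

\begin{proof}
We superpose responses against $dW$ and cancel their errors with the term $bP$. The coefficient $b$ also creates the noise $bq$, which the responses $\cR[\Gamma]$ will carry.

\smallskip\noindent\textbf{Step 1. The equation for $b$.}
Let $\Pi\Gamma$ be the first component of the initial value of $\cR[\Gamma]$. We claim that there is a fixed $n$ with the following property. If $\bar q,\bar E$ are real and
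\begin{equation}\label{good}
\|\bar q\|_*\le\lambda^{n_0+1},\qquad\|\bar E\|_*\le\lambda^{1-n},
\end{equation}
then there are $b_1,b_2\in H_0^4(-2d_0,2d_0)$, depending continuously on $(\bar q,\bar E)$, such that
\begin{equation}\label{beq}
\frac12\sum_{j=1}^2b_j\big(J_j+\Pi(b_j\bar q)\big)=-\varsigma\bar E,\qquad|b_j|\le\frac1\lambda,\qquad\|b_j\bar q\|_*\le\lambda^{-n_0-1}.
\end{equation}
Indeed, put $H_j=2GJ_j/(J_1^2+J_2^2)$. By Lemma \ref{responses}(b), its norm in $H^4(-2d_0,2d_0)$ is at most a fixed power of $\lambda$. With $b_j=H_j\phi$, the equation becomes
\[
\phi=-\frac{\varsigma\bar E}G-\frac12\sum_jH_j\phi\,\frac{\Pi(H_j\phi\bar q)}G .
\]
Since $H^4$ is an algebra, the last term comes from a bilinear map on $H_0^4(-2d_0,2d_0)$ of norm at most $\lambda^C$, with $C$ independent of $n$. For large $n$, the right-hand side is a contraction of a ball of radius $O(\lambda^{1-n})$, and its fixed point gives \eqref{beq}.

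\smallskip\noindent\textbf{Step 2. Definition of the processes.}
Divide $[t_0,T)$ into steps $[t_i,t_{i+1})$ of equal length $h$, to be chosen last. Put $w_i=e^{\kappa(t_i-t_0)}$. Let $j(s)=1$ on the first half of each step and $j(s)=2$ on the second half. Define
\begin{equation}\label{process}
(\widetilde p,q,E)(t)=\iota\,\cR_0(t-t_0)+\int_{t_0}^t\mathcal K_s(t-s)\,dW(s),
\end{equation}
where $\mathcal K_s=w_i(\cR_{j(s)}+\cR[\Gamma_s])$ for $s\in[t_i,t_{i+1})$.

The process $\Gamma_s$ is chosen recursively. Once it is known for $s<t_i$, formula \eqref{process} determines $(\bar q,\bar E)=w_i^{-1}(q,E)(t_i)$. Let $\Omega_i\in\mathcal F_{t_i}$ be the event that this pair satisfies \eqref{good}. For $s\in[t_i,t_{i+1})$ set
\[
b(s)=b_{j(s)}\ \text{ on }\Omega_i,\qquad b(s)=0\ \text{ off }\Omega_i,\qquad\Gamma_s=b(s)\bar q .
\]
These processes are progressively measurable, and $\|\Gamma_s\|_*\le\lambda^{-n_0-1}$ always. Put $P(s)=w_i(J_{j(s)}+\Pi\Gamma_s)$. Applying $\ell$ to the initial value of $\mathcal K_s$ gives $w_i\Gamma_s=b(s)q(t_i)$. By \eqref{resp} and the stochastic Fubini theorem, on the $i$th step
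\begin{equation}\label{sde}
\begin{aligned}
d\widetilde p&=(A^*\widetilde p+Mq+E)\,dt+P\,dW,\\
dq&=(-Aq+B\widetilde p)\,dt+\big(b\,q(t_i)-P/\delta_2\big)dW.
\end{aligned}
\end{equation}

\smallskip\noindent\textbf{Step 3. The events $\Omega_i$ are very likely.}
Let $X$ be a Hilbert-valued It\^o integral over a time interval of length at most $1$, with integrand bounded by $\varrho$. It\^o's formula gives $\E\cosh(\mu\|X\|)\le e^{\mu^2\varrho^2/2}$ for all $\mu$, and hence
\[
\mathbb P(\|X\|\ge s\varrho)\le2e^{-s^2/2}.
\]
By \eqref{size}, the integrands of $w_i^{-1}q(t_i)$ and $w_i^{-1}E(t_i)$ have $\|\cdot\|_*$-norms at most $2\lambda^{n_0}$ and $2C_n\lambda^{-n}$. For the second bound we used $w_le^{\kappa(t_i-s)}\le w_i$ for $s\ge t_l$. The deterministic terms obey the same bounds. Therefore, uniformly in $i$ and $h$,
\begin{equation}\label{tail}
\mathbb P(\Omega_i^c)\le4e^{-c\lambda^2},\qquad\E\|E(t_i)\|_*^4\le Cw_i^4\le C\exp(4\lambda^{1-\varepsilon}).
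\end{equation}

\smallskip\noindent\textbf{Step 4. The residuals.}
Define $\varpi$ by $\varpi(t_0)=0$ and $\varpi_t=bP+\mathbf 1_{\Omega_i}\varsigma E(t_i)$ on the $i$th step. By \eqref{beq}, $\varpi_t$ has integral zero over each step. So $\|\varpi\|_{H^4}\le C_\lambda h$, where $C_\lambda$ does not depend on $h$. By \eqref{sde}, $p=\widetilde p-\varpi$, $P$ and $q$ solve \eqref{adj} with
\begin{gather*}
R_1=A^*\varpi+\big(E-E(t_i)\big)+(1-\mathbf 1_{\Omega_i}\varsigma)E(t_i),\\
R_2=B\varpi,\qquad R_3=b\,\big(q(t_i)-q\big).
\end{gather*}
The first bound in \eqref{size} and It\^o's isometry give $\E\|(q,E)(t)-(q,E)(t_i)\|^2\le C_\lambda h$ on the $i$th step. Thus all terms except the last one in $R_1$ tend to zero with $h$. For that term,
\[
\|(1-\mathbf 1_{\Omega_i}\varsigma)E(t_i)\|\le\big(e^{-\lambda d_0^2}+\mathbf 1_{\Omega_i^c}\big)\|E(t_i)\|_* .
\]
By \eqref{tail}, the right-hand side is $o(e^{-c_0\lambda})$ in $L^2(\Omega)$, uniformly in $i$ and $h$. Choosing $h$ small gives the bound on the residuals.

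\smallskip\noindent\textbf{Step 5. The size of $q$.}
The second component of $\mathcal K_s(0)$ is $w_i\big(\Gamma_s-(J_{j(s)}+\Pi\Gamma_s)/\delta_2\big)$. Its $L^2$-norm is at least $cw_i\lambda^{-1/4}$, since $\|\Gamma_s\|,\|\Pi\Gamma_s\|\le1/\lambda$. By \eqref{size}, such a bound persists for $\mathcal K_s(t-s)$ while $t-s\le\lambda^{-n_0-1}$. It\^o's isometry now gives $\E\|q(t)\|^2\ge c\lambda^{-n_0-3/2}$ for $t\ge t_0+\tau/4$.
\end{proof}

\section{Carleman Estimates for Coupled Stochastic KS--KdV Systems}\label{sec4}

In this section (H2) holds and $\lambda$ is large. Fix $\omega=(x_0-3d_1,x_0+3d_1)\Subset\omega_1$. Choose $\varphi\in C^2([0,1])$ with $1\le\varphi\le4$ and $\varphi=(2-|x-x_0|)^2$ for $|x-x_0|\ge d_1$. Let $\Sigma$ be the $1/\lambda$-neighborhood of the finite set $\partial\cO_d^2$. Then $|\Sigma|\le C/\lambda$ and $\Sigma\cap\omega=\emptyset$. Put
\[
\theta=e^{\lambda\varphi},\qquad\nu=1+\lambda^{1/2}\chi_\Sigma,\qquad|u|_\lambda=\lambda^4|u|+\lambda^3|u_x|+\lambda^2|u_{xx}|.
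\]
For a function $u$ and a source written as $F=F_0+F_{1,x}+F_{2,xx}$ with $F_j\in L^2$, define
\begin{gather*}
\cI(u)=\frac1\lambda\int_0^1\nu\theta^2|u|_\lambda^2,\qquad
\cS(F)=\sum_{j=0}^2\lambda^{2j}\int_0^1\frac{\theta^2}\nu|F_j|^2,\\
\cL(u)=\int_\omega\theta^2\big(\lambda^7|u|^2+\lambda^5|u_x|^2\big).
\end{gather*}
For processes, these symbols also include the expectation and the time integral. The factor $\nu$ will absorb the jumps of $\chi_2$. The constants in the next two lemmas do not depend on $\beta,\delta_1,\delta_2$.

\subsection{Stationary Case}

\begin{lm}\label{ode}
Let $\zeta\in\mathbb C$ with $|\Re\zeta|\le\eta\lambda^4/2$. If $u\in H_0^2(0,1)$ and $\eta u_{xxxx}+\zeta u=F$, then $\cI(u)\le C(\cS(F)+\cL(u))$.
\end{lm}

\begin{proof}
We may assume $\eta=1$. Test the equation with $\varrho^4\theta^2\bar u$, where $\varrho\in C_c^\infty(\omega)$ equals $1$ on $|x-x_0|\le2d_1$, and take real parts. This gives the required bound for the part of $\cI(u)$ over $|x-x_0|\le2d_1$.

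Next multiply $u$ by a cutoff that vanishes near $|x-x_0|\le d_1$ and equals $1$ for $|x-x_0|\ge2d_1$. The commutator has the form $\sum_{j\le2}\partial_x^j(c_ju+\widetilde c_ju_x)$, with coefficients supported in $\omega$. So the new source has $\cS$ at most $C(\cS(F)+\cL(u))$. By symmetry, it remains to prove $\cI(u)\le C\cS(F)$ on $(x_0+d_1,1)$ when $u$ and the $F_j$ vanish near the left endpoint. On this interval $-4\le\varphi'\le-2$ and $\varphi''=2$.

Put $\mu=\max(\lambda,|\zeta|^{1/4})$ and
\[
w=\theta\big(\mu^3u,\ \mu^2u',\ \mu(u''-F_2),\ (u''-F_2)'-F_1\big),\qquad\mathsf f=\theta\,(0,\mu^2F_2,\mu F_1,F_0).
\]
Then $w'=(\mu\mathsf C+\lambda\varphi')w+\mathsf f$, where $\mathsf C(w_1,\dots,w_4)=(w_2,w_3,w_4,-\zeta\mu^{-4}w_1)$. We claim that
\begin{equation}\label{kernel}
|w|\le C\,\mathsf K*|\mathsf f|,\qquad\mathsf K(x)=\begin{cases}e^{-c\lambda x^2},&\mu\le32\lambda,\\e^{-c\mu|x|},&\mu>32\lambda.\end{cases}
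\end{equation}
If $\mu=\lambda$, then $\|\mathsf C\|\le1$ and $|w|'\le-\lambda|w|+|\mathsf f|$, which gives the claim.

Otherwise $\mathsf C$ is unitary, with eigenvectors $(1,z_j,z_j^2,z_j^3)/2$, where the $z_j$ are the fourth roots of $-\zeta/|\zeta|$. Since $|\Re\zeta|\le|\zeta|/2$, two roots have $\Re z_j<-1/4$ and two have $\Re z_j>1/4$. The components of $w$ in this basis satisfy $\widehat w_j'=(\mu z_j+\lambda\varphi')\widehat w_j+\widehat{\mathsf f}_j$.

For $\Re z_j<0$, integration from the left gives $|\widehat w_j|\le e^{-\mu|\cdot|/4}*|\mathsf f|$. The boundary conditions read $\sum_j\widehat w_j(1)=\sum_jz_j\widehat w_j(1)=0$. They bound the other two components at $x=1$ by $C\int e^{-\mu(1-x')/4}|\mathsf f(x')|\,dx'$.

For $\Re z_j>0$, the function $\alpha=\mu\Re z_j+\lambda\varphi'$ has slope $2\lambda$. We integrate from the left endpoint to $x$ if $\alpha(x)\le0$, and from $1$ to $x$ otherwise. In both cases the propagator from $x'$ to $x$ has modulus at most $e^{-\lambda(x-x')^2}$. If $\mu>32\lambda$, then $\alpha\ge\mu/8$ and the modulus is at most $e^{-\mu|x-x'|/8}$. This proves \eqref{kernel}.

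Since $|\Sigma|\le C/\lambda$, we have $\mathsf K*\nu\le C\lambda^{1/2}/\mu$ in both cases. The Cauchy--Schwarz inequality then gives
\[
\int\nu|w|^2\le C\lambda\mu^{-2}\int\nu^{-1}|\mathsf f|^2\le C\mu^2\lambda^{-3}\cS(F).
\]
Finally, $\cI(u)\le C\lambda^3\mu^{-2}\int\nu|w|^2+C\lambda^3\int\nu\theta^2|F_2|^2$. As $\nu^2\le4\lambda$, this is at most $C\cS(F)$.
\end{proof}

\subsection{Forward--Backward Case}

In the first case of the next lemma, only the difference of the two noises appears.

\begin{lm}\label{pair}
Let $u^\pm\in L^2_{\mathcal F}(0,T;H_0^2(0,1))$ vanish at $t=0$ and $t=T$, and satisfy
\[
du^\pm=\big[\pm(F^\pm-\eta u^\pm_{xxxx})+\sigma(t)u^\pm\big]dt+Y^\pm dW,\qquad F_j^\pm,Y^\pm\in\mathcal H,
\]
where $\sigma$ is real and deterministic. Then
\[
\sum_\pm\cI(u^\pm)\le C\sum_\pm\big(\cS(F^\pm)+\cL(u^\pm)\big)+C\lambda^4\|\theta Y\|_Q^2
\]
in each of the following cases, where $c_1>0$ is a small constant:
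\begin{itemize}
\item[\rm(1)] $\sigma=0$ and $Y=Y^+-Y^-$;
\item[\rm(2)] $\sigma$ is Lipschitz, $|\sigma|\le\eta\lambda^4/2$, $|\sigma'|\le c_1\lambda^7$, and $Y=|Y^+|+|Y^-|$.
\end{itemize}
\end{lm}

\begin{proof}
Extend the processes by zero to $t>T$, with $\mathcal F_t=\mathcal F_T$ there. Time integrals in this proof are over $(0,\infty)$.

\smallskip\noindent\textbf{Step 1. Removing a noise term.}
For $X\in\mathcal H$, solve
\[
dr=-(\eta r_{xxxx}+C_0\lambda^4r)\,dt+X\,dW,\qquad r(0)=0,
\]
in $H^2_0(0,1)$. For large $C_0$, It\^o's formula for $\|\theta r\|^2$, together with $\lambda^2\|\theta r_x\|^2\le\epsilon\|\theta r_{xx}\|^2+C_\epsilon\lambda^4\|\theta r\|^2$, gives
\[
\E\iint\theta^2|r|_\lambda^2\le C\lambda^4\|\theta X\|_Q^2 .
\]
This bounds $\cI(r)$, $\cL(r)$, $\cS(\lambda^4r)$ and $\cS((r_{xx})_{xx})$. After subtracting such functions from $u^\pm$, we may assume $Y^+=Y^-$ in case (1). In case (2) with constant $\sigma$, we may assume $Y^\pm=0$. The new $u^\pm$ vanish at $t=0$ and are square integrable on $(0,\infty)$.

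\smallskip\noindent\textbf{Step 2. Case (2).}
For constant $\sigma$ and $Y^\pm=0$, extend each path by zero to $t<0$, take the Fourier transform in time, and apply Lemma \ref{ode}.

For general $\sigma$, take a partition $\sum_i\vartheta_i(t)^2=1$ at scale $c_1^{-1/2}\lambda^{-7/2}$. Apply the result for constant $\sigma$ to $\vartheta_iu^\pm$, freezing $\sigma$ at a point of the support. The additional sources are bounded by $Cc_1^{1/2}\lambda^{7/2}|u^\pm|$ on that support. Their total contribution $Cc_1\sum_\pm\cI(u^\pm)$ is absorbed for small $c_1$.

\smallskip\noindent\textbf{Step 3. Case (1).}
By martingale representation, a square integrable adapted process can be written as $X(t)=\E X(t)+\int_0^tX_s(t)\,dW(s)$, with
\begin{equation}\label{iso}
\E\int\|X\|^2dt=\int\|\E X\|^2dt+\E\int_0^T\!\!\int_s^\infty\|X_s(t)\|^2dt\,ds .
\end{equation}
This holds for any Hilbert norm, and the representation commutes with deterministic bounded operators. By the stochastic Fubini theorem, for almost every $s$, almost surely,
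\[
\partial_tu_s^\pm=\pm(F_s^\pm-\eta\partial_x^4u_s^\pm)\quad(t>s),\qquad u_s^+(s)=u_s^-(s)=Y^+(s).
\]
Define $u(t)=u_s^+(s+t)$ for $t>0$ and $u(t)=u_s^-(s-t)$ for $t<0$, and define $F$ in the same way. Since $u$ has no jump at $t=0$, it solves $u_t+\eta u_{xxxx}=F$ for $t\in\mathbb R$. Lemma \ref{ode} applies to its Fourier transform in time. It also applies to those of the means $\E u^\pm$. Integrating in $s$ and using \eqref{iso} completes the proof, since $\cI$ is comparable to a sum of squared Hilbert norms.
\end{proof}

For an exact adjoint solution, put $\Obs_1=\|p\chi_\cO\|_Q$ and $\Obs_2=\|(p\chi_\cO,P)\|_Q$.

\begin{prop}\label{interp}
There is $C_1\ge1$ such that every exact adjoint solution satisfies
\[
N(t_1)\le e^{-\lambda}N(t_2)+e^{C_1\lambda}\,\Obs_n
\]
for $n\in\{1,2\}$, $0\le t_1<t_2\le T$ and $\lambda\ge C_1(t_2-t_1)^{-m_n}$.
\end{prop}

\begin{proof}
Write $U=(p,q)$, $N=N(t_2)$, $h=t_2-t_1$ and $\bar t=(t_1+t_2)/2$. In Steps 1 and 2, $C$ is independent of the weights $\beta,\delta_1,\delta_2$, while $C'$ may depend on them. Since $h\le T_0$, we can make $\lambda$ large by increasing $C_1$.

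\smallskip\noindent\textbf{Step 1. Change of unknowns.}
With a small $c_2>0$, set
\[
\begin{array}{lll}
\gamma=\big(e^{-c_2\lambda^{7/2}|t-\bar t|}-e^{-6\lambda}\big)_+,&\sigma=0,&\text{if }n=1,\\[1mm]
\gamma=\big(e^{-25\lambda(t-\bar t)^2/h^2}-e^{-6\lambda}\big)_+,&\sigma=-50\lambda(t-\bar t)/h^2,&\text{if }n=2,
\end{array}
\]
where $\sigma$ is continued by constants outside $[t_1,t_2]$. For large $C_1$, the condition on $\lambda$ ensures that $\gamma$ is supported in $(t_1,t_2)$ and that $\sigma$ satisfies case $(n)$ of Lemma \ref{pair}. In both cases
\begin{equation}\label{gamma}
|\gamma'-\sigma\gamma|\le c_2\lambda^{7/2}\gamma+C\lambda^4e^{-6\lambda},\qquad\int\gamma^2dt\ge c\lambda^{-4}.
\end{equation}

Let $\widehat\chi$ be a mollification of $\chi_2/(2\eta)$ at scale $1/\lambda$. Then $0\le\widehat\chi\le\delta_2/2$, $|\partial_x^j\widehat\chi|\le C\lambda^j$, and $2\eta\widehat\chi=\chi_2$ outside $\Sigma$. We apply Lemma \ref{pair} to
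\[
u^-=\gamma(p+\widehat\chi q),\qquad u^+=\gamma(\widehat\chi-\delta_2)q .
\]
Their noises are $Y^-=\gamma\big(P+\widehat\chi(bq-P/\delta_2)\big)$ and $Y^+=Y^--\delta_2\gamma bq$. The fourth-order terms of \eqref{adj} contribute to $-F^-$ and $F^+$, respectively,
\[
\gamma\big[(\chi_2q_{xx})_{xx}-\eta\widehat\chi q_{xxxx}-\eta(\widehat\chi q)_{xxxx}\big],\qquad\gamma\eta\big[(\widehat\chi q)_{xxxx}-\widehat\chi q_{xxxx}\big].
\]
Insert the identities
\begin{align*}
\widehat\chi q_{xxxx}&=(\widehat\chi q_{xx})_{xx}-2(\widehat\chi'q_{xx})_x+\widehat\chi''q_{xx},\\
(\widehat\chi q)_{xxxx}&=(\widehat\chi q_{xx}+2\widehat\chi'q_x+\widehat\chi''q)_{xx}.
\end{align*}
Both contributions become sources whose components are supported in $\Sigma$. All other terms have order at most three. Hence
\begin{equation}\label{sources}
\sum_j\lambda^j|F_j^\pm|\le C\gamma\chi_\Sigma|q|_\lambda+C'\gamma\big(\lambda^{-1}|U|_\lambda+|P|\big)+C'|\gamma'-\sigma\gamma|\,|U|.
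\end{equation}

\smallskip\noindent\textbf{Step 2. Absorption.}
It\^o's formula for $\|\theta\gamma p\|^2$, with \eqref{gamma} and $\theta\le e^{4\lambda}$, gives
\[
\|\theta\gamma P\|_Q^2\le C\lambda^{-3}\cI(\gamma U)+C\lambda^4e^{-4\lambda}N^2 .
\]
From the definition of $u^\pm$ we have $\cI(\gamma p)+\delta_2^2\cI(\gamma q)\le C\sum_\pm\cI(u^\pm)$. Also $1/\nu\le\nu/\lambda$ on $\Sigma$. So Lemma \ref{pair} and \eqref{sources} yield
\begin{align*}
\cI(\gamma p)+\delta_2^2\cI(\gamma q)\le{}&C\cI(\gamma q)+C'(\lambda^{-1}+c_2^2)\,\cI(\gamma U)\\
&+C'\lambda^8e^{-4\lambda}N^2+e^{C'\lambda}(\mathcal E+\Obs_n^2),
\end{align*}
where $\mathcal E=\E\int\gamma^2\|U\|_{H^1(\omega)}^2dt$. We choose, in this order, $\delta_*$ large, $c_2$ small and $C_1$ large. The first two terms on the right are then absorbed. By \eqref{N} and \eqref{gamma}, $N(t_1)^2\le C'\lambda^4\|\gamma p\|_Q^2$. Therefore
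\begin{equation}\label{almost}
N(t_1)^2\le e^{-3\lambda}N^2+e^{C'\lambda}(\mathcal E+\Obs_n^2).
\end{equation}

\smallskip\noindent\textbf{Step 3. Elimination of the local term.}
Let $X^2=\E\int_0^{t_2}\|p\|_{H^1(\omega_1)}^2dt$. Then $X\le N$ and, by interpolation, $X^2\le C\,\Obs_1N$. Put $\Phi=\gamma^2\varrho^2$, where $\varrho\in C_c^\infty(\omega_1)$ equals $1$ on $\omega$. Since $Mq=q$ on $\omega_1$, It\^o's formula for $\int\Phi p^2dx$ and $\int\Phi pq\,dx$ gives
\[
\E\iint_Q\Phi\,(P^2+2\eta p_{xx}^2)\le C\lambda^4XN,\qquad\E\iint_Q\Phi\,(q^2-P^2/\delta_2)\le C\lambda^4XN .
\]
In the second identity the terms $\eta\Phi p_{xx}q_{xx}$ and $\Phi bPq$ each cancel. After integration by parts, every remaining term in either identity is a product of $p$ or $p_x$ with a quantity controlled by $N$.

Adding suitable multiples, we get $\E\iint_Q\Phi q^2\le C\lambda^4XN$. Interpolating once more,
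\[
\mathcal E\le X^2+C\lambda^2(XN)^{1/2}N\le C\lambda^2\,\Obs_1^{1/4}N^{7/4}.
\]
We insert this into \eqref{almost} and conclude by Young's inequality.
\end{proof}

\section{Proofs of the Main Results}\label{sec5}

\begin{proof}[Proof of Theorem \ref{lower}]
We test against the solutions of Proposition \ref{quasi}. They are supported in $I$, so $fp=gP=0$ in \eqref{dual}.

\smallskip\noindent\textbf{Step 1. Proof of (i).}
Choose $\varepsilon$ with $m(5/2+3\varepsilon)<1$, and define $\lambda$ by $\tau=T$. Take $\iota=1$ and $y_0=J_1/\|J_1\|$. For a null control vanishing on $I$, \eqref{dual} and \eqref{wp} give
\[
c\lambda^{-1/4}\le\langle y_0,p(0)\rangle\le Ce^{-c_0\lambda}\big(1+\|(f,g)\|_Q\big).
\]
Since $T^{-m}=o(\lambda)$, this proves (i).

\smallskip\noindent\textbf{Step 2. Proof of (ii).}
Let $\varepsilon_n\downarrow0$. Apply Proposition \ref{quasi} with $\iota=0$ and parameters $\varepsilon_n,\lambda_n,\tau_n$. Extend the resulting processes $b_n,p_n,P_n,q_n$ by zero to $t<T-\tau_n$. Put
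\[
\Delta_n=(T-\tau_n,T-\tau_n/2),\qquad s_n=\|q_n\mathbf 1_{\Delta_n}\|_Q .
\]
Choose $\lambda_n\ge\max(n,1/\Lambda)$ inductively, growing so fast that $\tau_1\le T$, $\tau_{n+1}\le\tau_n/2$, $s_n\ge e^{-c_0\lambda_n/4}$, and
\[
2\Lambda\big\|(P_n,q_n)\mathbf 1_{(T-\tau_{n+1},T)}\big\|_Q\le e^{-c_0\lambda_n},\qquad\|q_n\|_Q\sum_{l>n}e^{-c_0\lambda_l/2}\le e^{-c_0\lambda_n}.
\]
Define
\[
b=\sum_nb_n\mathbf 1_{[T-\tau_n,T-\tau_{n+1})},\qquad y_d^0=\sum_ne^{-c_0\lambda_n/2}s_n^{-1}q_n\mathbf 1_{\Delta_n}.
\]
For $0<m<2/5$ we have $\tau_n^{-m}=o(\lambda_n)$, and so
\[
\big\|\exp\big((T-t)^{-m}\big)y_d^0\big\|_Q^2\le\sum_n\exp\big(2(\tau_n/2)^{-m}-c_0\lambda_n\big)<\infty .
\]

Replacing $b_n$ by $b$ changes the residuals of $(p_n,P_n,q_n)$ only for $t\ge T-\tau_{n+1}$, and their norm remains at most $2e^{-c_0\lambda_n}$. Suppose that some $y_0$ has a null control vanishing on $I$. Since $p_n(0)=q_n(0)=0$ and $I\subset\cO_d^0$, identity \eqref{dual} gives
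\[
e^{-3c_0\lambda_n/4}-e^{-c_0\lambda_n}\le\E\iint_Qy_d^0q_n\le2e^{-c_0\lambda_n}\|(y,z,Z)\|_Q .
\]
This is false for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix $t\in[0,T)$. Put $t_0=t$ and
\[
\lambda_j=\lambda_0\Big(1+\frac1{2C_1}\Big)^j,\qquad t_{j+1}-t_j=(C_1/\lambda_j)^{1/m_n},
\]
where $\lambda_0=C(T-t)^{-m_n}$ is chosen so that $t_j\to T$. Note that $\sum_{i<j}\lambda_i=2C_1(\lambda_j-\lambda_0)$. Iterating Proposition \ref{interp} and using $N(T)<\infty$, we obtain
\[
N(t)\le\sum_{j\ge0}e^{2C_1\lambda_0-C_1\lambda_j}\,\Obs_n\le\exp\big(C_2(T-t)^{-m_n}\big)\Obs_n .
\]
With $\rho_n=\exp(2C_2(T-t)^{-m_n})$, it follows that $\|p(0)\|\le\rho_n(0)\Obs_n$ and
\[
\E\int_0^T\rho_n^{-2}\|q\|_{H^2}^2dt\le\int_0^TN^2\,(-\rho_n^{-2})'dt\le2\,\Obs_n^2 .
\]
Thus, on exact adjoint solutions, the expression
\[
-\langle y_0,p(0)\rangle-\sum_i\E\iint_Q\chi_iy_d^i\partial_x^iq
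\]
is a bounded linear functional of $p\chi_\cO$ if $n=1$, and of $(p\chi_\cO,P)$ if $n=2$. Its norm obeys the bound in the theorem. Riesz's theorem represents it as $\E\iint_Q(fp+gP)$, with $f$ vanishing outside $\cO$ and with $g=0$ if $n=1$. By \eqref{dual}, $\E\langle y(T),p(T)\rangle=0$ for every $p(T)$. Hence $y(T)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cost}]
Only the lower bound for $K_2$ remains. Take $a=b=0$ and $P=0$. In the notation of Section \ref{sec3}, set
\[
(p,q)(t,x)=\varsigma(x)\int_{-\lambda}^\lambda e^{\ii x\xi-\xi^2/\lambda}\,e^{tL(\ii\xi)}(1,0)\,d\xi .
\]
This pair is real and supported in $I$. It satisfies $q(0)=0$, and $\|p(0)\|\ge1$ for large $\lambda$. Its residuals in \eqref{adj} are supported in $d_0\le|x|\le2d_0$.

For such $x$, deform $[-\lambda,\lambda]$ into the other three sides of the rectangle of height $\frac12\lambda d_0\operatorname{sgn}x$. On these sides $|e^{\ii x\xi-\xi^2/\lambda}|\le e^{-\lambda d_0^2/4}$. So the residuals are at most
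\[
C\lambda^4\exp\big(CT\lambda^4-\lambda d_0^2/4\big).
\]
Choose $\lambda=cT^{-1/3}$ with $c$ small, and $y_0=p(0)/\|p(0)\|$. For any null control with two leaders we have $fp=gP=0$. Then \eqref{dual} and \eqref{wp} give $\|(f,g)\|_Q\ge\exp(c'T^{-1/3})$ for small $T$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BM} L. Breton and C. Montoya. Robust Stackelberg controllability for the Kuramoto--Sivashinsky equation. \emph{Math. Control Signals Systems}, 34 (2022), 515--558.

\bibitem{Cal} A. P. Calder\'on. Uniqueness in the Cauchy problem for partial differential equations. \emph{Amer. J. Math.}, 80 (1958), 16--36.

\bibitem{DZZ} T. Duyckaerts, X. Zhang and E. Zuazua. On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 25 (2008), 1--41.

\bibitem{EOR} A. Elgrou, O. Oukdach and A. Rhandi. A hierarchical robust control strategy for stochastic Kuramoto--Sivashinsky--Korteweg--de Vries equations. arXiv:2604.10714 (2026).

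\bibitem{Fad} L. D. Faddeev. Increasing solutions of the Schr\"odinger equation. \emph{Soviet Phys. Dokl.}, 10 (1966), 1033--1035.

\bibitem{GCL} P. Gao, M. Chen and Y. Li. Observability estimates and null controllability for forward and backward linear stochastic Kuramoto--Sivashinsky equations. \emph{SIAM J. Control Optim.}, 53 (2015), 475--500.

\bibitem{HT} V. Hern\'andez-Santamar\'ia and L. de Teresa. Robust Stackelberg controllability for linear and semilinear heat equations. \emph{Evol. Equ. Control Theory}, 7 (2018), 247--273.

\bibitem{HL} F. Huang and Z. Liu. A counterexample to single-control null controllability of stochastic heat equations. arXiv:2611.34337 (2026).

\bibitem{Lions} J.-L. Lions. Hierarchic control. \emph{Proc. Indian Acad. Sci. Math. Sci.}, 104 (1994), 295--304.

\bibitem{Lissy} P. Lissy. On the cost of fast controls for some families of dispersive or parabolic equations in one space dimension. \emph{SIAM J. Control Optim.}, 52 (2014), 2651--2676.

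\bibitem{Lu} Q. L\"u. Some results on the controllability of forward stochastic heat equations with control on the drift. \emph{J. Funct. Anal.}, 260 (2011), 832--851.

\bibitem{LW} Q. L\"u and Y. Wang. Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient. arXiv:2609.28937 (2026).

\bibitem{Mesh} V. Z. Meshkov. On the possible rate of decay at infinity of solutions of second order partial differential equations. \emph{Math. USSR Sb.}, 72 (1992), 343--361.

\bibitem{Miller} L. Miller. A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups. \emph{Discrete Contin. Dyn. Syst. Ser. B}, 14 (2010), 1465--1485.

\bibitem{TZ} S. Tang and X. Zhang. Null controllability for forward and backward stochastic parabolic equations. \emph{SIAM J. Control Optim.}, 48 (2009), 2191--2216.

\end{thebibliography}
\end{document}
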